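# Private Testing of Distributions via Stable Flattening

Claude

*Autonomous unpublished manuscript*

## Abstract

Many optimal distribution testers begin by *flattening*: they use some of their samples to cut the domain into light buckets. One flattening sample can affect the buckets of many others, so this step has been regarded as an obstacle to differential privacy. We give a flattening procedure, for categorical or real data, whose outputs on neighboring datasets can be coupled so that they always differ in at most three records. Every $\xi$-private algorithm is therefore $3\xi$-private when run after it.

We use the procedure to measure what a private independence tester pays for not knowing the categories. There are $d\ge2$ variables with $k$ categories each, and for $h$ of the variables the categories are unknown intervals of the real line. For fixed $d$, small $\epsilon$, $\xi\le1$ and $k\xi\ge\epsilon^{-5}$, the sample complexity is
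$$\Theta\left(\frac{k^{d/2}}{\epsilon^2}+\frac{k^{d/2}\log^h(1/\epsilon)}{\epsilon\sqrt\xi}\right).$$
In this range, hidden categories leave the statistical term unchanged, and each hidden variable multiplies the privacy term by one logarithm. We also prove that this penalty disappears when $k\xi\le\epsilon^2/\log(k/\epsilon)$.

## 1 Introduction

Deciding whether several attributes of a population are independent is a basic statistical task, and the data are often sensitive. Differential privacy requires that the decision depend little on any one participant. We would like to meet this requirement with as few additional samples as possible.

Without privacy, a main tool for such problems is the flattening technique of Diakonikolas and Kane [DK16]. One sets aside $K$ samples and splits each domain element into one more bucket than its number of occurrences among them. This preserves $\ell_1$-distances and lowers the expected squared $\ell_2$-norm to $O(1/K)$.

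Aliakbarpour, Diakonikolas, Kane and Rubinfeld [ADKR19] made flattening-based testers private. They averaged a particular statistic over all permutations of the samples, and bounded the sensitivity of the average separately for each problem. Their independence tester also uses an auxiliary device: a randomized filter that repairs atypical datasets. Its outputs on neighboring inputs can be coupled to differ in at most four entries (their Lemma C.5), so *any* private algorithm may follow it. We call such maps stable, and ask:

> *Can flattening itself be made stable?*

### 1.1 Our contributions

The answer is yes, even when the domain is the real line and the buckets must be intervals.

A *record* is a pair $(x,y)$, where the *key* $x$ is real and the *payload* $y$ is arbitrary. The line is divided in advance into $n$ intervals, called *segments*. For keys in $[n]$, each element gets its own segment. For real keys about which nothing is known, we take $n=1$.

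**Theorem 1.1.** *Let $1\le K<t$. Algorithm 1 takes $t$ records and runs in time $O(t\log t)$. It uses $K$ records to refine the segments into a partition $F$ with $n+K$ buckets. It outputs the other records, with each key replaced by the name of its bucket.*

1. *(Stability.) Its outputs on any two neighboring datasets can be coupled to differ in at most three entries, with probability one.*
2. *(Exactness.) If the input is i.i.d. from $P$, then conditioned on $F$ the output is i.i.d. from the distribution that $P$ induces on (bucket, payload) pairs.*
3. *(Flatness.) In that case the bucket masses satisfy $\mathbf E\sum_b w_b^2\le 2/(K+2)$.*

The theorem lets a private algorithm work with sample-dependent bins of any size, without bounds on the range of the data. This matters for independence testing. Attributes such as income or blood pressure have no given categories, and we would like to detect dependence in *any* table that can be formed from them.

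Fix $d\ge2$ and $0\le h\le d$. Let $P$ be an arbitrary distribution on $\mathbb R^h\times[k]^{d-h}$, and let $Q$ be the product of its marginals. A *grid* partitions each of the first $h$ axes, which we call *hidden*, into at most $k$ intervals. It partitions the other axes into singletons. Define
$$\operatorname{dep}_k(P)=\sup_{\text{grids }\mathcal G}\ \sum_{\text{cells }C\in\mathcal G}|P(C)-Q(C)|.$$
A tester must distinguish the following cases with probability at least $2/3$:

- **Completeness case:** $P=Q$.
- **Soundness case:** $\operatorname{dep}_k(P)>\epsilon$.

Let $S_h$ be the least number of samples with which a $\xi$-differentially private tester can do so. The case $h=0$ is ordinary independence testing.

**Theorem 1.2.** *For each $d\ge2$ there is an $\epsilon_0>0$ such that the following holds for $k\ge4$, $0<\epsilon\le\epsilon_0$, $0<\xi\le1$ and $0\le h\le d$. Here $N=k^d$, and the implied constants depend only on $d$.*

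*(a) If $k\xi\ge\epsilon^{-5}$, then*
$$S_h=\Theta\left(\frac{\sqrt N}{\epsilon^2}+\frac{\sqrt N\,\log^h(1/\epsilon)}{\epsilon\sqrt\xi}\right).$$

*(b) If $k\xi\le\epsilon^2/\log(k/\epsilon)$, then*
$$S_h=\Theta\left(\frac{\sqrt N}{\epsilon\sqrt\xi}+\frac{N^{1/3}}{\epsilon^{4/3}\xi^{2/3}}+\frac1{\epsilon\xi}\right).$$

For large $k$, the relative cost $S_h/S_0$ of hidden categories is therefore not monotone in the privacy level. It is constant at $\xi=1$. It is $\Theta(\log^h(1/\epsilon))$ for $\epsilon^{-5}/k\le\xi\le\epsilon^2$. It is constant again under the stronger privacy of part (b).

The tester for (a) runs in time $O(t\log t\cdot\log^h(1/\epsilon))$ on $t$ samples. The tester for (b) searches over grids, and we do not claim that it is efficient. We do not determine $S_h$ between the two ranges.

### 1.2 Our techniques

We sort the records and cut the list at randomly marked positions. Under the obvious coupling, a new record is sometimes marked, and then it splits a whole bucket. We instead attach marks to positions, and insert the new mark bit *just after the next existing mark*. That position is a stopping time, so the marks remain uniformly distributed. Any new bucket is then created empty.

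For the upper bound in Theorem 1.2(a), we flatten at $O(\log^h(1/\epsilon))$ resolutions and take a maximum of closeness statistics. Stability holds with probability one, so the maximum needs no more noise than a single statistic.

The lower bound uses the conjugate Poisson kernel. This function has two sign changes and a logarithmically large $L^1$-norm, while its autocorrelation has bounded $L^1$-norm. The right grid sees the first norm. A pair of samples sees only the second.

### 1.3 Related work

Private identity and closeness testing were studied in [CDK17, ADR18, ASZ18, Zha21]. We use the low-sensitivity statistic of [DGKPP21], which was privatized in [Zha21], and the coupling method for lower bounds of [ASZ18].

The closest work is [ADKR19]. For $d=2$ and $h=0$, it gives the bound
$$O\left(\frac k{\epsilon^2}+\frac{k\sqrt{\log k}}{\epsilon\sqrt\xi}+\frac{\log k}{\epsilon^2\xi}\right).$$
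The sensitivity of flattening is also identified as an obstacle in [CS23]. Lazarsfeld, Johnson and Adeniran [LJA22] privatize the maximal information coefficient, another maximum over grids. To lower its sensitivity, they replace equal-mass bins by equal-width bins on a known range. Private tests against smooth alternatives appear in [KS23, Kim26]. We make no smoothness assumption.

Cutting the line at sample points is classical [Tuk47]. Non-private testing over unknown intervals and rectangles was developed in [DKN15, DKN17, DKP19, DKL23]. From that work we take the ideas of trying many resolutions and of looking for discrepancy on a small set of cells.

Deterministic stable transformations appear in [McS09]. History-independent dynamic partitioning [BFGK24] is a related problem in data structures. There all blocks have comparable size, and the update cost is constant in expectation. We allow uneven blocks and need a worst-case constant.

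## 2 Preliminaries

Two datasets are *neighbors* if they differ in one entry. An algorithm $\mathcal A$ is $\xi$-differentially private if $\Pr[\mathcal A(X)\in O]\le e^{\xi}\Pr[\mathcal A(X')\in O]$ for all neighbors $X,X'$ and all events $O$. Logarithms are natural unless a base is shown. Constants may depend on $d$, and $\epsilon_0$ is chosen after all other constants.

**Definition 2.1.** A randomized map $R$ between datasets is *$c$-stable* if, for all neighbors $X,X'$, there is a coupling of $R(X)$ and $R(X')$ under which their Hamming distance is always at most $c$.

Chaining couplings shows that stability constants multiply under composition. If $R$ is $c$-stable and $\mathcal A$ is $\xi$-private, then $\mathcal A\circ R$ is $c\xi$-private. To see this, apply the privacy inequality $c$ times to each coupled pair and average, as in [ADKR19, Lemma C.6].

We break ties by giving each key $x$ an independent uniform *tag* $u\in[0,1]$, and ordering the pairs $(x,u)$ lexicographically. If $x$ has law $\nu$, the monotone map
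$$(x,u)\mapsto\nu((-\infty,x))+u\,\nu(\{x\})\tag{1}$$
produces a uniform point of $[0,1]$. In the analysis we may therefore treat tagged keys as uniform points of $[0,1]$. Intervals of keys become fixed subintervals, up to null sets.

Besides standard concentration inequalities, we use two known results.

**Fact 2.2** ([DGKPP21, Claim 3.4]; see also [CS22]). *There is a constant $c_0>0$ such that, for independent $X,X'\sim\mathrm{Poi}(\lambda)$ and $Y,Y'\sim\mathrm{Poi}(\mu)$ with $\lambda+\mu>0$,*
$$\mathbf E\big[|X-Y|+|X'-Y'|-|X-X'|-|Y-Y'|\big]\ge c_0\min\left\{|\lambda-\mu|,\ (\lambda-\mu)^2,\ \frac{(\lambda-\mu)^2}{\sqrt{\lambda+\mu}}\right\}.$$

**Fact 2.3** ([ASZ18]). *For $M\ge2$, small $\epsilon$ and $\xi\le1$, a $\xi$-private test of uniformity on $M$ elements at $\ell_1$-distance $\epsilon$ needs*
$$\Omega\left(\frac{\sqrt M}{\epsilon^2}+\frac{\sqrt M}{\epsilon\sqrt\xi}+\frac{M^{1/3}}{\epsilon^{4/3}\xi^{2/3}}+\frac1{\epsilon\xi}\right)\text{ samples.}$$

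## 3 A General Approach for Making Flattening Private

In this section we describe the flattening procedure and prove Theorem 1.1.

> **Algorithm 1: Stable flattening of $t$ records**
>
> 1. Tag the records and sort them by $(x,u)$.
> 2. Mark a uniformly random set of $K$ positions in the sorted list.
> 3. Cut $\mathbb R\times[0,1]$ at the segment boundaries and at the marked pairs. Name the resulting $n+K$ buckets by a uniformly random bijection with $[n+K]$.
> 4. For each unmarked record, output the name of its bucket and its payload. List the outputs in uniformly random order.

Let $F$ consist of the marked pairs and the names. It is not part of the output. On a categorical domain, each element is split into one more bucket than its number of marked occurrences, as in [DK16]. The proportions are now unequal, but they are determined by $F$, so $\ell_1$-distances are still preserved.

### 3.1 Proof of Theorem 1.1

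The running time is that of sorting.

**Exactness and flatness.** The set of marked input indices is uniform and independent of the tagged records. Hence the marked pairs are i.i.d., and the unmarked tagged records remain i.i.d. given $F$. This proves part 2.

Under (1), the marked pairs become $K$ independent uniform points. Each of their $K+1$ spacings has second moment $2/((K+1)(K+2))$. The segment boundaries can only lower the sum of squares. This proves part 3.

**Stability.** Two neighboring datasets share $t-1$ records. Give these the same tags in both runs, and sort them as $a_1,\dots,a_{t-1}$. Draw a uniformly random binary string $(v_1,\dots,v_{t-1},b)$ with $K$ ones.

The *base configuration* marks $a_i$ when $v_i=1$. It has $n+K-b$ buckets, which we name by a uniformly random injection into $[n+K]$. It has $t-K-1+b$ unmarked records.

Let $z$ be the remaining record of either dataset. We extend the base configuration to a correctly distributed run on that dataset. Condition on all tags. Let $j$ be the position of $z$ in the full sorted list. Let $e\ge j-1$ be the number of common records in the segment of $z$ or in earlier segments. Define
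$$r=\min\{i: j\le i\le e,\ v_i=1\},$$
with $r=e$ if there is no such $i$. Mark the full list according to the string
$$v'=(v_1,\dots,v_r,\ b,\ v_{r+1},\dots,v_{t-1}).$$

The rule defining $r$ gives the same value when it is applied to $v'$. We can therefore recover $(v,b)$ from $v'$. So $(v,b)\mapsto v'$ is a bijection on strings with $K$ ones, and $v'$ is uniform, as Step 2 requires.

The records $a_i$ with $i<j$ or $i>r$ keep their marks. For the other records, we consider two cases.

- **Case 1: some $v_i$ with $j\le i\le e$ equals one.** The base configuration has a bucket that ends at the marked record $a_r$. That bucket now ends at the new occupant of position $r$. This is $a_{r-1}$ if $r>j$, and $z$ if $r=j$. The records $a_j,\dots,a_{r-2}$ stay unmarked in the bucket. The record $a_r$ receives the mark $b$. If $b=0$, it joins the next bucket. If $b=1$, a new bucket containing no records appears between positions $r$ and $r+1$.

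- **Case 2: there is no such $i$.** The records $a_j,\dots,a_e$ lie in the last bucket of their segment. If $b=0$, then $z$ joins that bucket and nothing else changes. If $b=1$, the last record of the segment, which is $a_e$ or $z$, is marked. A new bucket containing no records appears after it, and the other records stay where they were.

Keep the names of the old buckets. If there is a new bucket, give it the unused name. The resulting naming is a uniformly random bijection, as Step 3 requires.

In both cases, all but at most one of the unmarked base records remain unmarked and keep their bucket names. Carry out this extension for both datasets, from the same base configuration. The two outputs have $t-K$ entries each, and they share at least
$$(t-K-1+b)-2\ge t-K-3$$
entries. Align the shared entries, and apply the same uniformly random permutation to both lists. This is the required coupling. ∎

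### 3.2 Equal splitting is not stable

The original flattening does not have this property, even after the samples are permuted.

**Proposition 3.1.** *Consider the map that chooses $K$ of $t$ categorical samples at random and splits each element into equally likely buckets as in [DK16]. It outputs the buckets of the other $s=t-K\ge2$ samples. If this map is $c$-stable under some naming of the buckets, then*
$$2c+1\ge\frac{s-1}{(K+1)\log t}.$$

**Proof.** We may assume that $c<s$ is an integer. Let $X$ consist of $t$ copies of one element, and let $X'$ have one entry changed. On $X'$, all outputs share a bucket with probability at least $(K/t)K^{-(s-1)}$. On $X$, some $s-c$ outputs share a bucket with probability at most $s^c(K+1)^{-(s-c-1)}$.

By stability, the first quantity is at most the second. Hence $(1+1/K)^{s-1}\le t^{2c+1}$, and the claim follows by taking logarithms. ∎

## 4 Testing Independence with Hidden Categories

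In this section we prove the upper bounds in Theorem 1.2. We first describe the statistic and the sampling procedure. The proofs of the two lemmas are deferred to Section 6.

### 4.1 The statistic and its sensitivity

Let $p,q$ be distributions on a finite set. Let $X,X'$ be the histograms of two independent sets of $\mathrm{Poi}(\sigma)$ samples from $p$, and define $Y,Y'$ likewise for $q$. Following [DGKPP21], set
$$Z=\sum_i\big(|X_i-Y_i|+|X_i'-Y_i'|-|X_i-X_i'|-|Y_i-Y_i'|\big).$$
Changing one count by one changes $Z$ by at most two. An element that appears only once in the four sets contributes zero. Write
$$G(M,\gamma)=\min\left\{\sigma\gamma,\ \frac{\sigma^2\gamma^2}{M},\ \frac{\sigma^{3/2}\gamma^2}{\sqrt M}\right\}.$$

**Lemma 4.1.** *There are absolute constants $c_1,C_1>0$ such that the following holds for $\tau>0$ and $V=\min\{\sigma,\sigma^2\|q\|_2^2\}$.*

1. *If $p=q$, then $\Pr[Z\ge\tau/2]\le C_1V/\tau^2$.*
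2. *Suppose that $\sum_{i\in I}|p_i-q_i|\ge\gamma$ for a set $I$ of size at most $M$, and that $\tau\le c_1G(M,\gamma)$. Then $\Pr[Z\le2\tau]\le C_1(V/\tau^2+1/\tau)$.*

**Flattening samples.** Let $H=\lceil\log_2(16d/\epsilon)\rceil$. A *level* is a vector $\ell\in\{0,\dots,H-1\}^h$. Put $\ell_a=0$ for $a>h$, and write $|\ell|=\sum_a\ell_a$.

To flatten at level $\ell$, apply Algorithm 1 to the axes $a=1,\dots,d$ in turn, with $K=k2^{\ell_a}$. Use one segment on a hidden axis and $k$ segments on a categorical axis. The payload carries the original point and the bucket names obtained so far. The whole map is $3^d$-stable.

Let $F$ now denote all $d$ partitions. By exactness, the points entering each round are i.i.d. from $P$ given the earlier partitions. So the $d$ partitions are independent, and the final records are i.i.d. given $F$. Let $p^F$ be the law of a record's tuple of names. Let $q^F$ be the product of the marginals of $p^F$, which is the image of $Q$. By flatness,
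$$\mathbf E\|q^F\|_2^2\le\frac{2^d}{N\,2^{|\ell|}}.\tag{2}$$

**Test samples.** One record gives a sample from $p^F$. As in [ADKR19], a block of $d$ records gives a sample from $q^F$: we take coordinate $a$ from record $a$.

We draw the four $\mathrm{Poi}(\sigma)$ sample sizes in advance, and accept immediately if one of them exceeds $2\sigma$. This event is independent of the data, and its probability is at most $4/\sigma$. Otherwise, $8d\sigma$ records suffice to form the four sets disjointly. We analyze the procedure as if the supply of records were unlimited, and add $4/\sigma$ to the error probability.

Let $Z_\ell$ be the resulting statistic. Each record affects at most one test sample. Hence, on neighboring datasets, the two values of $Z_\ell$ can be coupled so that they always differ by at most
$$\Delta=4\cdot3^d.$$

### 4.2 The tester for Theorem 1.2(a)

Let $f_\ell$ be the sum of the $N$ largest values of $|p^F(i)-q^F(i)|$ at level $\ell$. The next lemma says that the levels together capture the dependence.

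**Lemma 4.2.** *For every level, $\mathbf{Var}[f_\ell]\le32d/k$. Moreover, there is a constant $c_2>0$ such that if $\operatorname{dep}_k(P)>\epsilon$, $k\ge\epsilon^{-5}$ and $\epsilon\le\epsilon_0$, then $\sum_\ell\mathbf E f_\ell\ge c_2\epsilon$.*

Set
$$\gamma_\ell=c_3\epsilon\left(H^{-h}+2^{-|\ell|/8}\right),\qquad \sigma=\left\lceil B\sqrt N\left(\frac1{\epsilon^2}+\frac{H^h}{\epsilon\sqrt\xi}\right)\right\rceil,\qquad \tau_\ell=\frac{c_1\sigma^2\gamma_\ell^2}{N}.$$
The constant $c_3$ is small enough that $2\sum_\ell\gamma_\ell\le c_2\epsilon$, and $B$ is a large constant.

> **Algorithm 2: Private independence tester**
>
> 1. Draw $t=8d\sigma+dk2^H$ samples from $P$, and draw the four Poisson sizes.
> 2. For each level $\ell$, flatten the same $t$ samples with fresh randomness, and compute $Z_\ell$.
> 3. Reject if $\max_\ell(Z_\ell-\tau_\ell)+\mathrm{Lap}(\Delta/\xi)>0$. Otherwise accept.

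**Proof of the upper bound in (a).** Since $d\ge2$, we have $k2^H=O(\sqrt N/\epsilon)$, so $t=O(\sigma)$. Since $\sqrt N\ge k\ge\epsilon^{-5}/\xi$ and $\epsilon_0$ is small, we also have $\sigma\le N$ and $\gamma_\ell\le1$. Hence $\tau_\ell=c_1G(N,\gamma_\ell)$.

We first prove privacy. Given neighboring datasets, couple the two runs separately at each level. All the pairs of statistics then differ by at most $\Delta$, so the two maxima do too. The Laplace mechanism gives the privacy inequality with factor $e^\xi$ for each coupled pair. Averaging over the coupling proves $\xi$-privacy.

Next we bound the noise and the fluctuations. From $\gamma_\ell\ge c_3\epsilon H^{-h}$ we get $\min_\ell\tau_\ell=\Omega(B^2/\xi)$. So with probability at least $0.99$, the noise has absolute value less than $\min_\ell\tau_\ell/2$.

Let $V_\ell$ be the value of $V$ at level $\ell$. From (2) and $\gamma_\ell\ge c_3\epsilon2^{-|\ell|/8}$ we get
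$$\frac{\mathbf EV_\ell}{\tau_\ell^2}=O\left(\frac{N\,2^{-|\ell|/2}}{\sigma^2\epsilon^4}\right)=O\left(B^{-2}\,2^{-|\ell|/2}\right).\tag{3}$$

**Completeness case.** Here $p^F=q^F$ at every level. Apply Lemma 4.1 given $F$, average over $F$, and sum (3) over the levels. Except with probability $O(B^{-2})$, every $Z_\ell$ is less than $\tau_\ell/2$.

**Soundness case.** By Lemma 4.2, some level has $\mathbf Ef_\ell\ge2\gamma_\ell$. At this level, Chebyshev's inequality gives
$$\Pr[f_\ell<\gamma_\ell]\le\frac{32d}{k\gamma_\ell^2}=O(\epsilon^3H^{2h})\le0.01.$$
When $f_\ell\ge\gamma_\ell$, the second part of Lemma 4.1 applies with $M=N$. By (3), we have $Z_\ell>2\tau_\ell$ except with additional probability $O(B^{-2})$.

In both cases, small noise leaves the maximum on the correct side of zero. For large $B$, the total error is below $1/3$. ∎

### 4.3 The tester for Theorem 1.2(b)

Under strong privacy there are enough samples to try every grid. We combine each grid with a stable flattening, which keeps the fluctuations of all the statistics small.

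**Proof of the upper bound in (b).** Let $\sigma$ be $B$ times the expression in (b), rounded up, for a large constant $B$. Put $G=G(N,\epsilon)$ and $\tau=c_12^{-d}G$. The definition of $G$ gives
$$G\ge B/\xi\ge B/\epsilon^2,\qquad\min\{\sigma,\sigma^2/N\}\le G/\epsilon^2.\tag{4}$$

Flatten $8d\sigma+dk=O(\sigma)$ samples at level zero. Form the four test sets, keeping both the bucket name and the original coordinate on every axis. For a grid $\mathcal G$, classify each test sample by its tuple of names together with its cell of $\mathcal G$. Let $Z_{\mathcal G}$ be the statistic for this classification. Reject if
$$\max_{\mathcal G}Z_{\mathcal G}+\mathrm{Lap}(\Delta/\xi)>\tau.$$

Changing one flattened record changes every $Z_{\mathcal G}$ by at most four, so the tester is $\xi$-private. By (4), the noise has absolute value less than $\tau/2$ with probability at least $0.99$.

**Completeness case.** Given $F$, the four sets are Poisson samples from the same distribution. Condition also on their unlabeled union, which we may assume has at most $8\sigma$ points. The labels saying which set each point belongs to are then independent and uniform. By symmetry, every $Z_{\mathcal G}$ has conditional mean zero.

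Let $W$ be the number of points that share their tuple of names with another point. The remaining points contribute zero for every grid. Changing one label changes $Z_{\mathcal G}$ by at most four. So McDiarmid's inequality gives
$$\Pr[Z_{\mathcal G}\ge\tau/2]\le\exp\left(-\frac{\tau^2}{32W}\right).$$

By (2) and (4),
$$\mathbf EW\le\min\{4\sigma,\ 16\sigma^2\,\mathbf E\|q^F\|_2^2\}=O(G/\epsilon^2).$$
Put $A=\epsilon^2/(k\xi)$, so that $A\ge\log(k/\epsilon)$. By Markov's inequality, with probability at least $0.99$ we have
$$\tau^2/W=\Omega(\epsilon^2G)=\Omega(BkA).$$

Grids partition the points in at most $(8\sigma+1)^{hk}$ different ways. The logarithm of this number is $O(k(A+\log B))$. For large $B$, a union bound shows that every $Z_{\mathcal G}$ is below $\tau/2$, except with additional probability $0.01$.

**Soundness case.** Fix a grid $\mathcal G$ that witnesses $\operatorname{dep}_k(P)>\epsilon$. Its common refinement with $F$ has at most $2k$ pieces on each axis. Refinement cannot lower the $\ell_1$-distance or raise the $\ell_2$-norm. So Lemma 4.1 applies with $M=2^dN$, $\gamma=\epsilon$ and $\mathbf EV=O(G/\epsilon^2)$. It gives $Z_{\mathcal G}>2\tau$, except with probability $O(1/(\epsilon^2G))=O(1/B)$.

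In both cases the total error is below $1/3$. ∎

## 5 Lower Bounds

### 5.1 Reduction from uniformity testing

We first obtain the terms without logarithms. Reductions of this kind are known; see, for example, [ACFST21].

Let $m=\lfloor k/2\rfloor$, and identify $[m]\times\{\pm1\}$ with a subset of $[k]$. Let $\nu$ be an unknown distribution on $[m]^d$, and let $\nu_0$ be uniform. To produce a sample, draw uniform signs $\eta_1,\dots,\eta_d$. Draw $i$ from $\nu$ if $\prod_a\eta_a=1$, and from $\nu_0$ otherwise. Output $((i_1,\eta_1),\dots,(i_d,\eta_d))$, and call its law $P$.

If $\nu=\nu_0$, then $P$ is a product distribution. In general, $\eta_1$ is uniform and independent of $i_1$, because $d\ge2$. Hence $Q$ is invariant under flipping $\eta_1$. This flip moves $P$ by exactly $\|\nu-\nu_0\|_1$ in $\ell_1$-distance. Therefore
$$\operatorname{dep}_k(P)=\|P-Q\|_1\ge\tfrac12\|\nu-\nu_0\|_1.$$

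We assign one sample of $\nu$ to each output, so the reduction preserves privacy. Fact 2.3 with $M=m^d=\Theta(N)$ now proves the lower bound in (b) and the first term in (a).

### 5.2 One logarithm for each hidden variable

It remains to prove that $S_h=\Omega\big(\sqrt N\log^h(1/\epsilon)/(\epsilon\sqrt\xi)\big)$ when $k\xi\ge\epsilon^{-5}$.

**The perturbation.** Put $\rho=1-2\epsilon^{1/(2d)}$. On the circle $[0,1)$, consider the conjugate Poisson kernel
$$g(x)=2\sum_{j\ge1}\rho^j\sin(2\pi jx)=\frac{2\rho\sin2\pi x}{1-2\rho\cos2\pi x+\rho^2}.$$
It changes sign only at $0$ and $1/2$. Summing the series and integrating the closed form give
$$\|g\|_\infty\le\frac2{1-\rho}=\epsilon^{-1/(2d)},\qquad\|g\|_1=\frac2\pi\log\frac{1+\rho}{1-\rho}=\Theta(\log(1/\epsilon)).$$

Its autocorrelation is
$$\kappa(x-x'):=\int_0^1g(x-\phi)g(x'-\phi)\,d\phi=2\sum_{j\ge1}\rho^{2j}\cos\big(2\pi j(x-x')\big).$$
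The function $1+\kappa$ is the Poisson kernel with parameter $\rho^2$. It is nonnegative and has integral one. Consequently,
$$\|\kappa\|_1\le2.\tag{5}$$

**The hard distributions.** Now let $m=\lfloor k/3\rfloor$, and give each axis $m$ *strips*. On a hidden axis, the strips are consecutive unit intervals, with local coordinate $x_a\in[0,1)$. On a categorical axis, they are disjoint pairs of elements, with local coordinate $x_a\in\{\pm1\}$. Products of strips are called *boxes*. Let $U$ be the uniform distribution on the union of the $m^d$ boxes. It is a product distribution.

Draw an independent uniform sign $z_i$ for each box $i\in[m]^d$. Draw an independent uniform phase $\phi_{a,j}\in[0,1)$ for each strip $j$ of each hidden axis $a$. Put $\alpha=2\epsilon/\|g\|_1^h$. Let $P$ have the following density with respect to $U$ on box $i$:
$$1+\alpha z_i\prod_{a\le h}g(x_a-\phi_{a,i_a})\prod_{a>h}x_a .$$

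This is nonnegative, since $\alpha\|g\|_\infty^h\le2\sqrt\epsilon\le1$. Each of the $d\ge2$ factors has mean zero. So every box has mass $m^{-d}$, and $P$ has the same marginals as $U$.

Cut each hidden strip at the two sign changes of its shifted copy of $g$. This gives at most $3m\le k$ intervals on each hidden axis, and $P-U$ has constant sign on every resulting cell. Hence
$$\operatorname{dep}_k(P)\ge\alpha\|g\|_1^h=2\epsilon$$
for all signs and phases.

**The coupling.** We couple $s$ samples from $U$ with $s$ samples from the random $P$. Suppose that $s\le\beta m^{d/2}$, where $\beta\ge1$. In both experiments the boxes of the samples are independent and uniform, and they are independent of the signs and phases. We make the boxes equal in the two experiments, and condition on them.

Call a box *crowded* if it has at least two samples. Call it *clean* if it has exactly two samples and shares no strip with another crowded box.

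After averaging over the signs, the joint density of the local coordinates is a product over boxes. A box with one sample contributes the factor $1$. The phases in the factor of a clean box therefore appear in no other factor. Averaging over these phases shows that the two samples of a clean box are independent of all the other samples, with density
$$1+\alpha^2\prod_{a\le h}\kappa(x_a-x_a')\prod_{a>h}x_ax_a' .$$
By (5), this is within total variation distance $2^{h-1}\alpha^2$ of uniform.

Couple the lone samples identically, each clean pair optimally, and all other samples arbitrarily. The expected number of clean boxes is at most $s^2/m^d\le\beta^2$. So clean boxes contribute at most $2^h\alpha^2\beta^2$ to the expected Hamming distance.

Each of the other samples in crowded boxes is of one of two kinds. Either it shares its box with two more samples, or its box shares a strip with another crowded box. Counting triples and quadruples, the expected number of these samples is at most
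$$\frac{s^3}{m^{2d}}+\frac{d\,s^4}{m^{2d+1}}\le\frac{(d+1)\beta^4}{m}.$$
The expected Hamming distance is therefore at most
$$D=2^h\alpha^2\beta^2+(d+1)\beta^4/m.$$

**Conclusion.** The acceptance probability of a $\xi$-private tester changes by at most $1-e^{-\xi}\le\xi$ between neighbors. A correct tester must therefore have $\xi D\ge1/3$.

Take $\beta=c/(\alpha\sqrt\xi)$ for a small constant $c$. For small $\epsilon_0$ we have $\beta\ge1$. The hypothesis $k\xi\ge\epsilon^{-5}$ also gives $\alpha^4m\xi\ge1$. Then
$$\xi D\le2^hc^2+(d+1)c^4<1/3.$$
So every tester needs more than
$$\beta m^{d/2}=\Omega\left(\frac{\sqrt N\log^h(1/\epsilon)}{\epsilon\sqrt\xi}\right)$$
samples. This completes the proof of Theorem 1.2. ∎

All these distributions have the same marginals. The logarithms are thus needed even when the marginals are known.

## 6 Proof of the Lemmas

### 6.1 Proof of Lemma 4.1

Let $Z_i$ be the $i$th summand of $Z$. Put $\lambda_i=\sigma p_i$, $\mu_i=\sigma q_i$ and $\Lambda_i=\lambda_i+\mu_i$, and ignore elements with $\Lambda_i=0$. If $p=q$, then $\mathbf EZ=0$ by symmetry. In general, $\mathbf EZ_i\ge0$ by Fact 2.2.

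**Expectation.** Divide $I$ into three classes, according to which term attains the minimum in Fact 2.2. One class $J$ has $\sum_{i\in J}|\lambda_i-\mu_i|\ge\sigma\gamma/3$. By the Cauchy–Schwarz inequality,
$$\sum_{i\in J}(\lambda_i-\mu_i)^2\ge\frac{\sigma^2\gamma^2}{9M},\qquad \sum_{i\in J}\frac{(\lambda_i-\mu_i)^2}{\sqrt{\Lambda_i}}\ge\frac{\sigma^2\gamma^2}{9\sum_{i\in J}\sqrt{\Lambda_i}}\ge\frac{\sigma^2\gamma^2}{9\sqrt{2\sigma M}}.$$
Whichever class $J$ is, we get $\mathbf EZ\ge4c_1G(M,\gamma)$ for a suitable constant $c_1$.

**Variance.** The Poincaré inequality for Poisson variables gives $\mathbf{Var}[Z_i]\le8\Lambda_i$.

Let $T\sim\mathrm{Poi}(2\Lambda_i)$ be the total count of element $i$. We have $|Z_i|\le2T$, and $Z_i=0$ when $T\le1$. Hence
$$\mathbf EZ_i^2\le8\,\mathbf E[T(T-1)]=32\Lambda_i^2.$$
Writing $\psi(x)=\min\{x,x^2\}$, we conclude that $\mathbf{Var}[Z_i]\le32\,\psi(\Lambda_i)$.

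If $\lambda_i\le2\mu_i$, then $\psi(\Lambda_i)\le9\psi(\mu_i)$. Otherwise $\lambda_i-\mu_i\ge\Lambda_i/3$, and Fact 2.2 gives $\psi(\Lambda_i)\le9\,\mathbf EZ_i/c_0$. The $Z_i$ are independent, and $\sum_i\psi(\mu_i)\le V$. Therefore
$$\mathbf{Var}[Z]=O(V+\mathbf EZ).$$

Both parts now follow from Chebyshev's inequality. For the second part, note that $\mathbf EZ\ge4\tau$, so $Z\le2\tau$ implies $Z\le\mathbf EZ/2$. ∎

### 6.2 Proof of Lemma 4.2

By (1), we treat each axis as $[0,1]$ with the uniform marginal. The marks are then independent uniform points.

**Variance.** Deleting one mark merges two adjacent buckets of one axis, with masses $w$ and $w'$. Cells outside the corresponding slab are unchanged. Cells inside it have total discrepancy at most $2(w+w')$, both before and after the deletion. So $f_\ell$ changes by at most $2(w+w')$.

Each bucket is adjacent to at most two marks. The Efron–Stein inequality and flatness give
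$$\mathbf{Var}[f_\ell]\le\mathbf E\sum_{\text{marks}}4(w+w')^2\le16\sum_{a=1}^d\mathbf E\sum_bw_{a,b}^2\le\frac{32d}k,$$
where $w_{a,b}$ is the mass of bucket $b$ on axis $a$.

**Expectation.** The claim depends only on the law of each $f_\ell$, so we may couple the levels as we wish. On each hidden axis, draw one sequence of uniform marks, and let the first $k2^j$ of them define the buckets of depth $j$. These partitions are nested. On each categorical axis, use one partition for all levels, and say that it has depth zero.

Fix a grid that witnesses $\operatorname{dep}_k(P)>\epsilon$. Call a bucket *pure* if it lies within one part of this grid on its axis. On a categorical axis, every bucket is pure.

Let $\mathcal R_{a,0}$ be the set of pure buckets of depth zero on axis $a$. For $j\ge1$, let $\mathcal R_{a,j}$ be the set of pure buckets of depth $j$ whose parent is not pure. The buckets in all these sets are disjoint. On a hidden axis, they cover everything except the impure buckets of depth $H-1$.

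Given $K$ uniform marks, let $w$ be the length of the bucket around a fixed point. Its extent on either side exceeds $x$ with probability at most $e^{-Kx}$. Hence
$$\mathbf Ew\le2/K,\qquad\mathbf Ew^2\le8/K^2.\tag{6}$$

Adding $K$ more marks divides this bucket into $1+\mathrm{Bin}(K,w)$ pieces. By (6), this number has second moment $O(1)$. Every impure bucket contains one of the at most $k-1$ cut points of the grid. The triangle inequality in $L^2$ therefore gives
$$\mathbf E|\mathcal R_{a,j}|^2=O(k^2).$$
This also holds for $j=0$, where there are at most $2k$ buckets. Since the axes are independent, the numbers
$$L_\ell=\left\lceil\frac1N\prod_{a=1}^d|\mathcal R_{a,\ell_a}|\right\rceil$$
satisfy $\mathbf EL_\ell^2=O(1)$.

For each level $\ell$, consider the products of one bucket from each of $\mathcal R_{1,\ell_1},\dots,\mathcal R_{d,\ell_d}$. These are cells of level $\ell$, and their total discrepancy is at most $L_\ell f_\ell$. Over all levels, these cells are disjoint, and each lies in one cell of the witnessing grid. Let $E$ be the region that they leave uncovered. The triangle inequality gives
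$$\epsilon\le\sum_\ell L_\ell f_\ell+P(E)+Q(E).\tag{7}$$

By (6), the uncovered part of each hidden axis has expected length at most $2^{2-H}$. Since $P$ and $Q$ have the same marginals,
$$\mathbf E[P(E)+Q(E)]\le8d\,2^{-H}\le\epsilon/2.$$
Moreover,
$$\mathbf E[L_\ell f_\ell]\le\mathbf EL_\ell\cdot\mathbf Ef_\ell+\sqrt{\mathbf EL_\ell^2\cdot\mathbf{Var}[f_\ell]}=O\left(\mathbf Ef_\ell+k^{-1/2}\right).$$

Taking expectations in (7), we obtain
$$\frac\epsilon2\le O\Big(\sum_\ell\mathbf Ef_\ell\Big)+O\big(H^hk^{-1/2}\big).$$
When $k\ge\epsilon^{-5}$ and $\epsilon\le\epsilon_0$, the last term is at most $\epsilon/4$. The lemma follows. ∎
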